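\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textheight=23cm,textwidth=17cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\QQ{\mathbb{Q}}
\def\ii{\mathrm{i}}
\def\aic{\mathrm{AIC}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}

\title{\textbf{High dimensional PCA: the exact gap\\ for strongly consistent model selection}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a Gaussian sample whose dimension $p$ is proportional to its size $n$ and whose covariance matrix has $k$ spikes. Chakraborty, Mukherjee and Chakrabarti modified AIC so that it estimates $k$ strongly consistently when the spikes exceed the Baik--Ben Arous--P\'ech\'e (BBP) threshold by a prescribed gap. On closing the gap they obtained only weak consistency. This leaves open how much signal strong consistency really needs, for AIC or for any other criterion.

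We determine this amount exactly. Put $\delta_n^*=\{\sqrt{p/n}\,(1+\sqrt{p/n})^2\log n/(2n)\}^{1/3}$. The critical gap is $\kappa_*\delta_n^*$, where $\kappa_*\approx1.962$ solves an explicit equation. Above it, a new criterion with no tuning parameter is strongly consistent. Below it, every function of the sample eigenvalues almost surely makes infinitely many errors, either on pure noise or on a single spike. In particular, at the BBP threshold itself weak consistency is possible and strong consistency is not. For the modified AIC we find the minimal penalty, an analogue of the Hannan--Quinn penalty, and show that the best gap it can reach is $2\delta_n^*$.
\end{abstract}

\section{Introduction}
The first decision in a Principal Components Analysis (PCA) is how many components to keep. In the spiked model of Johnstone \cite{Joh}, the population eigenvalues are $\lambda_1\ge\dots\ge\lambda_k>1$ followed by ones, and the decision amounts to estimating $k$. When $p/n\to c>0$, a spike separates from the noise eigenvalues only if it exceeds the BBP threshold $1+\sqrt c$ \cite{BBP,BS}. The amount by which a method needs $\lambda_k$ to exceed this threshold is its \emph{gap}.

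Bai, Choi and Fujikoshi \cite{BCF} proved that AIC is strongly consistent under a certain fixed gap. Our starting point is the paper of Chakraborty, Mukherjee and Chakrabarti \cite{CMC}, who changed the penalty and obtained strong consistency under any prescribed gap $\delta>0$. With $\delta=\delta_n\to0$ they proved weak consistency only, and they left the choice $\delta=0$ for future work. One would like to know whether this loss comes from the proof, from the criterion, or from the problem. In classical order selection the corresponding question was answered by Hannan and Quinn \cite{HQ}, whose $\log\log n$ penalty marks the boundary of strong consistency.

We answer it for high dimensional PCA with Gaussian data. Theorem \ref{thm:main} identifies the smallest gap at which \emph{any} function of the sample eigenvalues can be strongly consistent, including the constant, and gives a criterion that attains it. The gap has order $(\log n/n)^{1/3}$. So every fixed supercritical spike is found almost surely by one and the same rule. At the threshold, however, the two kinds of consistency separate (Corollary \ref{cor:fixed}). Theorem \ref{thm:aic} gives the exact boundary for the criterion of \cite{CMC}. Its best gap is about two percent larger than the optimum.

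The lower bound is the main difficulty. Two hypotheses that can be told apart with probability tending to one are not contiguous, so the usual two-point argument gives nothing. We show instead that a growing data matrix has rare sample sizes at which its spectrum imitates the wrong model, and does so for every possible test.

Section \ref{sec:setup} describes the setup and earlier work. Section \ref{sec:results} explains the ideas and states the results. Section \ref{sec:conc} concludes, and the proofs are in the Appendix.

\section{Problem setup and a review of relevant literature}\label{sec:setup}
As in \cite{BCF,CMC}, all samples are cut from one double array $(x_{ij})_{i,j\ge1}$. We take its entries to be i.i.d.\ real $N(0,1)$ variables and assume that
\begin{equation}
p=p_n\text{ is nondecreasing},\qquad c_n:=p_n/n\to c\in(0,\infty).\tag{C1}\label{C1}
\end{equation}
Let $X$ be the upper left $p\times n$ corner of the array. We observe $Y=\Sigma^{1/2}X$, where
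\begin{equation}
\Sigma=\diag(\Sigma_k,I_{p-k}),\qquad k\ge0\text{ is fixed},\qquad \lambda_1\text{ is bounded}.\tag{C2}\label{C2}
\end{equation}
The block $\Sigma_k$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_k>1$ and may depend on $n$. The eigenvalues of $S_n=YY^T/n$ are $l_1\ge\dots\ge l_p$. We write $\psi_c(x)=x+cx/(x-1)$ and $b_n=(1+\sqrt{c_n})^2$.

A \emph{spectral rule} is any sequence of measurable functions $\hat k_n=f_n(l_1,\dots,l_p)$ with values in $\{0,1,\dots\}$. These are exactly the rotation invariant functions of $S_n$. Some such restriction is needed, since under \eqref{C2} the spikes sit in known coordinates. A procedure that reuses the spectra of earlier subsamples is not a spectral rule. A rule is \emph{weakly consistent} if $\PP(\hat k_n=k)\to1$, and \emph{strongly consistent} if almost surely $\hat k_n=k$ for all large $n$.

\subsection{Estimators based on AIC}
Let $F_c(x)=\psi_c(x)-1-\log\psi_c(x)$, and let $\bar l_j$ be the mean of $l_{j+1},\dots,l_p$. For $p<n$, the criterion $\aic^{**}$ of \cite{CMC} minimises
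\[
A_j=(p-j)\log\bar l_j-\sum_{i>j}\log l_i-\frac{F_{c_n}(1+\sqrt{c_n}+\delta_n)}{c_n}\cdot\frac{(p-j-1)(p-j+2)}{2n}
\]
over $0\le j\le j_0$, where $j_0>k$ is fixed. For $p\ge n$ it is replaced by a quasi-AIC built from $l_1,\dots,l_{n-1}$ \cite[Section 3.2]{CMC}. We denote the minimiser by $\hat k^{**}$ in both cases. If $c_n-c=O(n^{-2/3})$, the results of \cite{CMC} give weak consistency for fixed $\lambda_k>1+\sqrt c$ whenever $n^{-1/3}\ll\delta_n\ll1$. The estimator of Passemier and Yao \cite{PY} is also weakly consistent for such spikes. Hu, Zhang, Guo and Zhu \cite{HZGZ} treat general constant penalties, with $k$ allowed to grow, and Mukherjee \cite{Muk} studies AIC-type criteria for spiked Wigner matrices. These are results about particular estimators.

\subsection{Detection at and below the threshold}
For a fixed spike below $1+\sqrt c$, the law of the spectrum is contiguous to that of pure noise (Onatski, Moreira and Hallin \cite{OMH}). At the threshold, consistent tests exist; see \cite{PWBM,JKOP} and the discussion in \cite{GL}. Gaudreau Lamarre \cite{GL} proved that the number of critical spikes is almost surely a function of the limiting edge point process. His Open Problem 2.15 asks for functions of the finite-$n$ eigenvalues that converge almost surely to this number.

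\subsection{Almost sure behaviour of the largest eigenvalue}
Paquette and Zeitouni \cite{PZ} found that the largest eigenvalue of nested GUE minors obeys a law of fractional logarithm. This law was completed in \cite{BBBK}, extended to Wigner matrices in \cite{BCEHK}, and proved for complex sample covariance matrices by Yang \cite{Yang}. Theorem \ref{thm:aic} with $k=0$ amounts to the $\limsup$ half of this law for real Wishart matrices. The cited laws describe one statistic under pure noise, whereas our lower bound must cover all statistics under both models.

\section{Main ideas and results}\label{sec:results}
We measure gaps in the unit $\delta_n^*$, and for $k\ge1$ we write $w_n$ for the gap of the weakest spike:
\[
\delta_n^*=\Big(\frac{\sqrt{c_n}\,(1+\sqrt{c_n})^2\log n}{2n}\Big)^{1/3},\qquad
w_n=\frac{\lambda_k-1-\sqrt{c_n}}{\delta_n^*}.
\]
Put
\[
I(u,w)=\tfrac14(w-u)_+^2(w+2u),\qquad u_a=(1-a^2/4)^{1/3},
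\]
and let $\kappa_*$ be the solution $w>1$ of
\begin{equation}\label{eq:kappa}
\min_{0\le a\le1}\Big\{I(u_a,w)+\frac{(1-a)^2}{4}\Big\}=1 .
\end{equation}
The left side is continuous, strictly increasing for $w\ge1$, and less than $1$ at $w=1$. It exceeds $1$ at $w=2$, because $I(1,2)=1$ and $I(\cdot,2)$ is strictly decreasing on $[0,2]$. Thus $1<\kappa_*<2$. Numerically $\kappa_*\approx1.962$, with the minimum at $a\approx0.66$.

\subsection{Where the constant comes from}
This subsection is informal. The edge of the spectrum forgets its past after about $n^{2/3}$ new observations. Between $n$ and $2n$ there are therefore about $n^{1/3}=e^L$ independent chances to err. Say that an event has cost $x$ if its probability is about $e^{-xL}$. Events of cost less than $1$ should recur forever, and events of cost more than $1$ should stop.

Two features of the spectrum matter. One is the position $l_1=\psi_{c_n}(1+\sqrt{c_n}+u\delta_n^*)$ of the top eigenvalue. The other is a small collective displacement of all the eigenvalues, whose size $a$ is typically $0$ under noise and $1$ under one spike. The pair $(u,a)$ has cost
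\[
u^3+\frac{a^2}4\quad\text{under noise},\qquad I(u,w)+\frac{(1-a)^2}4\quad\text{under a spike with gap }w\delta_n^* .
\]
The models should be distinguishable almost surely exactly when no pair is cheap under both. This gives \eqref{eq:kappa}. AIC sees only $u$, so it needs $u>1$ and $I(u,w)>1$, and hence $w>2$.

\subsection{An optimal criterion}
We first estimate the collective displacement. Let $r_n=n^{-1/3}\exp\{(\log n)^{1/4}\}$ and $\omega_n=b_n+(1+\ii)r_n^2$. Let $\rho_{c}$ be the Mar\v cenko--Pastur law. For $l_i>b_n$, define $\hat\gamma_i>0$ by $l_i=\psi_{c_n}(1+\sqrt{c_n}+\hat\gamma_i)$, and put $\hat\gamma_i=0$ otherwise. Set
\[
D_n=\sum_{i=1}^p\log|\omega_n-l_i|-p\int\log|\omega_n-x|\,d\rho_{c_n}(x),\qquad
T_n=\frac{D_n-\sum_i\log^+(\hat\gamma_i/r_n)}{\log r_n}-\frac12 .
\]
We then let $T_n$ lower the penalty for a component that it supports. Write $[a]$ for the point of $[0,1]$ closest to $a$, and define
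\[
v_n(a)=\Big(1+\frac1{\log\log n}-\frac{[a]^2}4\Big)^{1/3},\qquad
\hat k^{\circ}_n=\#\Big\{j\ge1:\ l_j>\psi_{c_n}\big(1+\sqrt{c_n}+v_n(T_n-j+1)\,\delta_n^*\big)\Big\}.
\]
The rule needs neither the gap nor an upper bound on $k$.

\begin{theorem}\label{thm:main}
Assume \eqref{C1} and \eqref{C2}.
\begin{itemize}
\item[(i)] If $k=0$, or if $k\ge1$ and $\liminf w_n>\kappa_*$, then $\hat k_n^\circ$ is strongly consistent.
\item[(ii)] Consider any model with one spike and $\limsup w_n<\kappa_*$. Every spectral rule almost surely errs infinitely often, either under this model or under pure noise.
\end{itemize}
\end{theorem}

In (ii) the rule may depend on the size of the spike, and $w_n$ may be negative. For spikes that do not depend on $n$ we obtain the following picture.

\begin{corollary}\label{cor:fixed}
Assume in addition that $\Sigma_k$ is fixed and $c_n-c=O(n^{-1/3})$.
\begin{itemize}
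\item[(i)] If $k=0$ or $\lambda_k>1+\sqrt c$, then $\hat k_n^\circ$ is strongly consistent.
\item[(ii)] If $k=0$ or $\lambda_k\ge1+\sqrt c$, then $T_n\to k$ in probability, so rounding $T_n$ is weakly consistent.
\item[(iii)] No spectral rule is strongly consistent both for $k=0$ and for $k=1$, $\lambda_1=1+\sqrt c$.
\end{itemize}
\end{corollary}

Open Problem 2.15 of \cite{GL} does not specify how matrices of different sizes are coupled. For real Wishart matrices cut from one array, part (iii) answers it in the negative, even if all the eigenvalues may be used.

\subsection{The minimal penalty for the modified AIC}
\begin{theorem}\label{thm:aic}
Assume \eqref{C1} and \eqref{C2}, and let $\delta_n/\delta_n^*\to u\in[0,\infty)$.
\begin{itemize}
\item[(i)] If $u>1$, and either $k=0$ or $\liminf I(u,w_n)>1$, then $\hat k^{**}$ is strongly consistent.
\item[(ii)] If $u<1$ and $k=0$, then almost surely $\hat k^{**}\ge1$ infinitely often.
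\item[(iii)] If $u>0$, $k=1$, $w_n\to w\in(0,\infty)$ and $I(u,w)<1$, then almost surely $\hat k^{**}=0$ infinitely often.
\end{itemize}
\end{theorem}

Thus the minimal penalty corresponds to $\delta_n=\delta_n^*$, and the best gap of $\aic^{**}$ is $2\delta_n^*$. For fixed $\lambda_k>1+\sqrt c$ we have $w_n\to\infty$, so (i) gives strong consistency under the zero gap condition of \cite{CMC}.

The simulations in \cite{CMC} suggested that the choice $\delta=0$ is consistent. By (ii) it is not strongly consistent. It is not weakly consistent either. Under pure noise, \eqref{eq:aic} below and Johnstone's theorem \cite{Joh} show that it selects $k=0$ with limiting probability $\PP(TW_1\le0)\approx0.83$.

\section{Conclusion}\label{sec:conc}
For Gaussian data, strong consistency requires a gap of $\kappa_*\delta_n^*$ above the BBP threshold, while weak consistency requires none. A correctly penalised AIC comes within two percent of this bound. Removing that last factor uses $T_n$, whose fluctuations decay only like $(\log n)^{-1/2}$, so we claim no finite sample advantage for $\hat k_n^\circ$. We have not treated the boundary case $w_n\to\kappa_*$, or the extension of the positive results to non-Gaussian entries.

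\section{Appendix}
\subsection{Notation}
Let $N$ be large and $n\in[N,2N]$. Put
\[
\ell=\log N,\quad L=\ell/3,\quad \varphi=e^{\ell^{1/4}},\quad r=N^{-1/3}\varphi,\quad d=N^{1/3}\ell^{2/3},\quad d_n=n(\delta_n^*)^2/\sqrt{c_n}\asymp d .
\]
The letters $C$ and $c_0$ denote positive constants that may change. An event holds \emph{with overwhelming probability} (w.o.p.) if, for every $K$, it fails with probability at most $e^{-\ell^K}$ for large $N$. We write $A\prec B$, or $A=O_\prec(B)$, if for every $K$ there is a $C$ with $\PP(|A|>\ell^CB)\le e^{-\ell^K}$. Note that $\varphi$ exceeds every power of $\ell$ and that $Nr^3=\varphi^3$.

We use three standard facts. First, a centred Gaussian quadratic or bilinear form is $\prec$ the Frobenius norm of its matrix. Second, consider martingale differences that are, given the past, Gaussian polynomials of bounded degree with standard deviations $\prec\sigma_j$. Their sum is $\prec(\sum\sigma_j^2)^{1/2}$, by stopping and Burkholder's inequality. Third, for $p\asymp n$ and $x>0$, the largest eigenvalue $\mu_1$ of $X^TX$ satisfies
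\begin{equation}\label{eq:LR}
\PP\big(\mu_1\ge(\sqrt n+\sqrt p)^2+xn^{1/3}\big)\le C\exp\{-c_0\min(x^{3/2},xn^{1/3})\}.
\end{equation}
This follows from \cite[Theorem 2]{LR} for $x\le n^{2/3}$ and from Gaussian concentration for larger $x$.

We work with unnormalised matrices. Let $H=Y^TY$, with eigenvalues $h_i=nl_i$. For a $p\times n$ noise matrix let $W=X^TX$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$, and let $G(z)=(z-W)^{-1}$ and $s=\tr G$. Put $\nu=\sqrt{np}$ and $E=(\sqrt n+\sqrt p)^2$. Define $\zeta=\zeta(z)$, with $|\zeta|>\nu$, by
\[
z=\frac{(n+\zeta)(p+\zeta)}{\zeta},\qquad\text{so that}\qquad z-E=\frac{(\zeta-\nu)^2}\zeta .
\]
The Mar\v cenko--Pastur approximations of $s$ and of $\log\det(I-W/z)$ are
\[
m=\frac n{n+\zeta},\qquad g=\frac{np}\zeta-p\log\Big(1+\frac n\zeta\Big)-n\log\Big(1+\frac p\zeta\Big),\qquad g'=m-\frac nz .
\]
Let $D(z)=\log|\det(I-W/z)|-\Re g(z)$. Its increments are $\Re\int(s-m)\,dz$. Define $D^H$ in the same way from $H$. Then $D_n=D^H(z_n)$, where $z_n=n\omega_n$.

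We call $z$ \emph{mesoscopic} if $|z-E|\asymp Nr^2$ and $\pi/6\le\arg(z-E)\le\pi/3$. The point $z_n$ is mesoscopic. At the points we use, changing $p$ or $n$ by $O(1)$ changes $E$ and $g(z)$ by $O(1)$, and $m(z)$ by $O((N|z-E|)^{-1/2})$. We absorb these changes without comment.

For $\lambda>1+\sqrt{p/n}$ and $\tau=1-1/\lambda$, the point $y=n\psi_{p/n}(\lambda)=n\lambda+p/\tau$ has $\zeta=n(\lambda-1)$ and $m(y)=1/\lambda$. Let $J(y)=\int_E^y(\zeta-\nu^2/\zeta)\,dz/(2z)$. Comparing derivatives and values at $E$ gives
\begin{align}
-2J(y)&=(n+p)(1+\log y)-y+2g(y)-n\log n-p\log p,\label{eq:J1}\\
2J(y)&=\tau y-n\log\lambda+p\log\frac p{e\tau y}-g(y).\label{eq:J2}
\end{align}
If $\lambda=1+\sqrt{c_n}+w\delta_n^*$ and $0<u\le w=O(1)$, Taylor expansion in $\zeta-\nu$ gives $y=E+w^2d_n+O(\ell)$ and
\begin{equation}\label{eq:costs}
J(E+u^2d_n)=u^3L+O(1),\qquad \frac12\int_{E+u^2d_n}^{y}\Big(m-\frac1\lambda\Big)dz=I(u,w)L+O(1).
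\end{equation}

\subsection{Preparatory lemmas}
The first lemma adapts the loop equation argument of Bourgade, Mody and Pain \cite{BMP} to Wishart matrices.

\begin{lemma}\label{lem:local}
Let $p,n,q\ge1$. If $\Re z\ge E$ and $\eta=\Im z>0$, then
\begin{equation}\label{eq:ll1}
\|s(z)-m(z)\|_q\le C\sqrt q\,|z-E|/\eta^2 .
\end{equation}
If $|\arg(z-E)|\le\pi/3$ and $\chi$ is the indicator of $\{\mu_1-E\le\Re(z-E)/2\}$, then
\begin{equation}\label{eq:ll2}
\|\chi\,(s-m)(z)\|_q+|z-E|\,\|\chi\,(s'-m')(z)\|_q\le C\sqrt q/|z-E| .
\end{equation}
For $|z-E|=O(Nr^2)$, both bounds also hold under the law with density proportional to $e^{\beta D(z_*)}$, where $|\beta|\le1$ and $z_*$ is mesoscopic.
\end{lemma}

\begin{proof}
Let $t=\sum\mu_i/(z-\mu_i)$, $t_0=np/\zeta$ and $P=(t+n)(t+p)-zt$. Then $t-t_0=z(s-m)$ and $P=(t-t_0)(t-\zeta)$. The nonzero eigenvalues have density proportional to $\prod\mu_i^{(|n-p|-1)/2}e^{-\mu_i/2}\prod_{i<j}|\mu_i-\mu_j|$. Integration by parts along the vector field $\mu_i/(z-\mu_i)$ gives
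\[
\EE\Big[F\Big(P+z\sum_i\frac{\mu_i}{(z-\mu_i)^2}\Big)\Big]+2z\,\EE\sum_i\frac{\mu_i\,\partial_iF}{z-\mu_i}=0 .
\]
Take $F=\bar P|P|^{2q-2}$ with $q$ an integer. Put $\Lambda=|t-t_0|$, $R=|\zeta-t_0|$ and $\alpha=|z|/\eta$. Since $\Im t_0<0<\Im\zeta$, we have
\[
\sum_i\frac{\mu_i}{|z-\mu_i|^2}=\frac{|\Im t|}\eta\le\frac{\Lambda+R}\eta,\qquad |\partial_iP|\le\frac{(2\Lambda+R)|z|}{|z-\mu_i|^2}.
\]
Therefore
\[
\EE|P|^{2q}\le\alpha\,\EE[(\Lambda+R)|P|^{2q-1}]+8q\alpha^2\,\EE[(\Lambda+R)^2|P|^{2q-2}],
\]
and H\"older's inequality gives $\|P\|_{2q}\le C\sqrt q\,\alpha(\|\Lambda\|_{2q}+R)$.

Let $\vartheta=\arg(z-E)$. The number $\zeta-t_0=\sqrt{(z-E)(z-E+4\nu)}$ has argument in $[\vartheta/2,\vartheta]$, and $2\Im\zeta=\eta+\Im(\zeta-t_0)$. As $\Im t\le0$, we get $|t-\zeta|\ge\Im\zeta\ge R\sin\vartheta/4$. Also $|t-\zeta|\ge\Lambda-R$. Hence $|P|\ge c_0\Lambda(\Lambda+R)\sin\vartheta$. It follows that $\|\Lambda\|_{2q}\le C\sqrt q\,\alpha/\sin\vartheta$, which is \eqref{eq:ll1}.

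When $\chi=1$, the function $s-m$ is analytic in the disc of radius $|z-E|/8$ about $z$, so $|s-m|^{1/4}$ is subharmonic there. Average it over circles of radius $|z-E|/16$, and apply Minkowski's inequality and \eqref{eq:ll1}. Since $|\eta|^{-1/2}$ is integrable on circles, this bounds $\|\chi(s-m)\|_q$ as claimed throughout the disc of radius $|z-E|/16$. Cauchy's formula gives the bound on the derivative.

The change of law adds $O(|z|\sum\mu_i|z-\mu_i|^{-1}|z_*-\mu_i|^{-1})$ inside the first bracket of the loop equation. As $|z-\mu|\le C|z_*-\mu|$ for all real $\mu$, this changes only the constants.
\end{proof}

Next we let the matrix grow. A \emph{path} starts at $(p,n)=(0,0)$ and adds one row or one column at each step, with $p+1\asymp n+1$ throughout. Matrices of different sizes are padded with zeros. The proof below is a discrete form of the method of characteristics, as in \cite{HL}. The logarithmic covariance that appears is known for a single matrix at the edge \cite{CWL} and for several corners on the global scale \cite{DP}.

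\begin{lemma}\label{lem:mart}
Let $(p,n)\le(\tilde p,\tilde n)$ be corners whose dimensions are all $\asymp N$. Mark quantities of the second corner with a tilde, and put $t=(\tilde\nu-\nu)/N$. Let $z,\tilde z$ be mesoscopic and let $\beta$ be real and bounded.
\begin{itemize}
\item[(i)] $\EE e^{\beta D(z)}\asymp r^{\beta/2-\beta^2}$ and $\EE e^{\beta D(z)+\beta\tilde D(\tilde z)}\asymp r^{\beta-2\beta^2}(t+r)^{-2\beta^2}$.
\item[(ii)] If the corners are at most $N^{2/3}/\varphi$ steps apart and $\tilde z-\tilde E=z-E+O(N^{1/3})$, then $\tilde D(\tilde z)-D(z)=O(1)$ w.o.p.
\item[(iii)] If $t\ge N^{-\theta}$ for a fixed $\theta<1/3$, then $\tr G(E+Nr^2)\tilde G(\tilde E+Nr^2)\le C/(Nt)$ w.o.p.
\end{itemize}
\end{lemma}

\begin{proof}
Choose a path through both corners. Fix $\zeta=\zeta(z)$. At an earlier step $j$, let $z^{(j)}$ be the point that has the same $\zeta$, and put $\varrho_j=|\zeta-\nu_j|/N$. Then $\varrho_j\asymp r+(\text{number of remaining steps})/N$, $|z^{(j)}-E_j|\asymp N\varrho_j^2$ and $0\le\arg(z^{(j)}-E_j)\le\pi/3$. By \eqref{eq:LR}, \eqref{eq:ll2} and the inequality $\tr|G(z)|^2\le-s'(\Re z)$, at $z^{(j)}$ we have
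\begin{equation}\label{eq:apriori}
\|G\|+|s-m|\prec(N\varrho_j^2)^{-1},\qquad\tr|G|^2\prec(N\varrho_j)^{-1}.
\end{equation}

Suppose that step $j$ adds a row $x$; columns are handled by transposition. The point $z^{(j)}$ moves by $\Delta=1+n_j/\zeta=1/(1-m)$. Let $G_+=(z^{(j)}+\Delta-W)^{-1}$ and $q_j=x^TG_+x-\tr G_+$. By the matrix determinant lemma, the increment of $D$ is the real part of
\begin{align*}
&-\log\det(I-\Delta G_+)-\Delta m+\log\big(1-\Delta(x^TG_+x-m)\big)\\
&\qquad=-\Delta q_j+\tfrac12\Delta^2(\tr G_+^2-q_j^2)+O_\prec(N^{-3/2}\varrho_j^{-5/2}).
\end{align*}
The terms linear in $\tr G_+-m$ have cancelled. The errors sum to $O_\prec(\varphi^{-3/2})$. Replacing each $q_j^2$ by its conditional mean $2\tr G_+^2$ costs $O_\prec((Nr)^{-1/2})$ in total.

Let $\zeta_1,\zeta_2$ be any of $\zeta$, $\tilde\zeta(\tilde z)$ and their conjugates. The trace of the product of the two corresponding resolvents is minus a divided difference of $s$. So the bound on $s'-m'$ in \eqref{eq:ll2} gives
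\[
\Delta_1\Delta_2\tr G_{+,1}G_{+,2}=\frac{n_j}{\zeta_1\zeta_2-n_jp_j}+O_\prec(N^{-2}\varrho_j^{-4}),
\]
where $\varrho_j$ is the smaller of the two values. Summed over the row and column steps up to $(p,n)$, this equals $-\log(1-\nu^2/(\zeta_1\zeta_2))+O_\prec(\varphi^{-3})$. Consequently, w.o.p.,
\begin{equation}\label{eq:decomp}
D(z)=-\sum_j\Re(\Delta q_j)+\tfrac12\log|1-\nu^2/\zeta^2|+o(1),
\end{equation}
and likewise for $\tilde D(\tilde z)$. The deterministic terms are $\frac12\log r+O(1)$. W.o.p.\ each of the two martingales has predictable variance $2\log(1/r)+O(1)$, and their predictable covariance is $2\log(1/(t+r))+O(1)$.

For real symmetric $A$ with $\|A\|\le1/4$ we have $\log\EE e^{x^TAx-\tr A}=\tr A^2+O(\|A\|\tr A^2)$. By \eqref{eq:apriori}, these errors sum to $o(1)$ along the path. Stop before the first step at which one of the predictable bounds fails. Then each exponential in (i) is, w.o.p., within constant factors of its asserted mean times an exponential martingale of mean one and second moment $N^{O(1)}$. The exceptional event is negligible by the Cauchy--Schwarz inequality, because $\EE e^{C|D(z)|}\le e^{O(\ell^2)}$. To see this last bound, integrate \eqref{eq:ll1} along the ray from $E$ through $z$ out to distance $N^3$, where $|D|\le C(\tr W+np)/N^3$. This proves (i).

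For (ii), follow $\tilde\zeta(\tilde z)$ back to the first corner. The martingale in \eqref{eq:decomp} changes by $O_\prec(\varphi^{-1})$ and the other terms by $o(1)$. We arrive within $O(N^{1/3})$ of $z$, and by \eqref{eq:ll1} the move to $z$ changes $D$ by $O_\prec(\varphi^{-2})$.

For (iii), fix $A=G(E+Nr^2)$ at the first corner; it is positive semidefinite w.o.p. Follow the real value $\zeta=\tilde\zeta(\tilde E+Nr^2)$ between the corners, and put $U_j=\tr AG_j(z^{(j)})$. At a row step,
\[
U_{j+1}-U_j=-\Delta\tr AGG_++\frac{x^TG_+AG_+x}{1-x^TG_+x}.
\]
By \eqref{eq:apriori} we have $(1-x^TG_+x)^{-1}=\Delta+O_\prec((N\varrho_j)^{-1/2})$, $G=G_+(I+O_\prec((N\varrho_j^2)^{-1}))$ and $\tr AG_+^2\prec U_j/(N\varrho_j^2)$. Hence $U_{j+1}/U_j=1+\xi_j+O_\prec(N^{-3/2}\varrho_j^{-5/2})$, with martingale differences $\xi_j\prec(N\varrho_j^2)^{-1}$. At a column step we use
\[
z^{(j)}U_j=\tr A+\tr\big[XAX^T(z^{(j)}-XX^T)^{-1}\big].
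\]
The matrix $XAX^T$ is unchanged by the new column, and both terms are nonnegative. So the transposed calculation gives the same recursion for $z^{(j)}U_j$. Since $z^{(j)}$ increases, w.o.p.\ the final value of $U$ is at most $1+o(1)$ times the initial one. The initial value is minus the divided difference of $s$ between $E+Nr^2$ and a point at distance $\asymp Nt^2$ from $E$. By \eqref{eq:ll2} it is $O(1/(Nt))$.
\end{proof}

\begin{lemma}\label{lem:upper}
For $z$ mesoscopic, $|\beta|\le1/2$ and $u$ in a compact subset of $(0,\infty)$,
\[
\EE\big[e^{\beta D(z)};\ \mu_1\ge E+u^2d_n\big]\le\exp\{-L(u^3+\beta/2-\beta^2)+O(\ell^{0.9})\}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:LR}, Lemma \ref{lem:mart}(i) and the Cauchy--Schwarz inequality, we may restrict to $\mu_1\le E+N^{1/3}\ell$. Let hats refer to a noise matrix of size $(p-1)\times(n-1)$. Splitting off $\mu_1=y$ in the joint density, as in \cite{Ede}, gives
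\[
\frac{\EE[e^{\beta D(z)};\mu_1\in dy]}{dy}\asymp
\frac{2^{-(n+p)/2}y^{(n+p-3)/2}e^{-y/2}}{\Gamma(n/2)\Gamma(p/2)}\Big|1-\frac yz\Big|^\beta
\,\EE\Big[\det\Big(I-\frac{\hat W}y\Big)e^{\beta\hat D(z)};\ \hat\mu_1<y\Big].
\]
Let $\eta=(y-E)\ell^{-1/10}$. The determinant is at most $C|\det(I-\hat W/(y+\ii\eta))|$. Also
\[
\Re\hat g(y+\ii\eta)-\hat g(y)=O\big(\eta^2(N(y-E))^{-1/2}\big)=O(\ell^{-1/5}J(y)).
\]
By Stirling's formula and \eqref{eq:J1}, the density above is therefore at most
\[
CN^{-1/2}r^{2\beta}e^{-J(y)(1-C\ell^{-1/5})}\,\EE e^{\hat D(y+\ii\eta)+\beta\hat D(z)} .
\]
Integrating \eqref{eq:ll1} vertically and then horizontally gives $\|\hat D(y+\ii\eta)-\hat D(z)\|_q\le C\sqrt q\,\ell^{1/4}$. H\"older's inequality with exponents $1+\ell^{1/4}$ and $1+\ell^{-1/4}$, together with Lemma \ref{lem:mart}(i), bounds the last expectation by $r^{(1+\beta)/2-(1+\beta)^2}e^{O(\ell^{3/4})}$. Now integrate over $y$, use \eqref{eq:costs}, and note that $N^{-1/2}N^{1/3}r^{-1/2}\le1$.
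\end{proof}

In the next two lemmas, $W$ is formed from rows $k+1,\dots,p$. Thus $H=W+V\Sigma_kV^T$, where $V$ is an $n\times k$ Gaussian matrix independent of $W$. Put
\[
T_n^0=D(z_n)/\log r_n-1/2 .
\]
For $0\le a\le1$, Markov's inequality with $\beta=\mp a/2$ and Lemmas \ref{lem:mart}(i) and \ref{lem:upper} give
\begin{align}
\PP(\pm T_n^0\ge a)&\le e^{-La^2/4+O(\ell^{1/4})},\label{eq:tailT}\\
\PP\big([T_n^0]\ge a,\ \mu_1\ge E+u^2d_n\big)&\le e^{-L(u^3+a^2/4)+O(\ell^{0.9})}.\label{eq:joint}
\end{align}

\begin{lemma}\label{lem:stat}
If $k=0$ or $\lambda_k\ge1+\sqrt{c_n}-r$, then $T_n=k+T_n^0+O(1/\ell)$ w.o.p.
\end{lemma}

\begin{proof}
Put $\gamma_i=\lambda_i-1-\sqrt{c_n}$. Consider $z=z_n$ and the points $z=n\psi_{c_n}(1+\sqrt{c_n}+\gamma)$, with $\gamma$ dyadic between $c_0r$ and a large constant. By \eqref{eq:LR} and \eqref{eq:ll2}, at all these points
\begin{equation}\label{eq:iso}
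V^TG(z)V=m(z)I_k+O_\prec(r\varphi^{-3/2}).
\end{equation}
For real $z>\mu_1$, the number of $h_i>z$ is the number of positive eigenvalues of $V^TG(z)V-\Sigma_k^{-1}$. So w.o.p.\ the number of $\hat\gamma_i>\gamma$ lies between $\#\{\gamma_i>2\gamma\}$ and $\#\{\gamma_i>\gamma/2\}$. Hence $\max(\hat\gamma_i,r)\asymp\max(\gamma_i,r)$ for $i\le k$, and $\hat\gamma_i\le r_n$ for $i>k$.

Next, $|1-\lambda_im(z_n)|\asymp\max(\gamma_i,r)$. Therefore, w.o.p.,
\[
D_n=D(z_n)+\log|\det(I-\Sigma_kV^TG(z_n)V)|+O(1)=D(z_n)+\sum_{i\le k}\log\max(\gamma_i,r)+O(1).
\]
Subtracting $\sum\log^+(\hat\gamma_i/r_n)$ leaves $D(z_n)+k\log r_n+O(1)$.
\end{proof}

\begin{lemma}\label{lem:lower}
Fix $0<u<w$, and let all $k\ge1$ spikes equal $\lambda=1+\sqrt{c_n}+w\delta_n^*$. Uniformly over events $B$ determined by $W$,
\[
\PP(h_k\le E+u^2d_n,\ B)\le e^{-L(I(u,w)-o(1))}\,\PP(B)+N^{-1}.
\]
\end{lemma}

\begin{proof}
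Let $y_-=E+u^2d_n$, $y_0=(E+y_-)/2$ and $\eta=d\ell^{-1/10}$, and let $m(y)=1/\lambda$. By \eqref{eq:LR} and \eqref{eq:ll1}, for large $C$, with probability at least $1-N^{-2}$,
\[
\mu_1\le E+Cd,\qquad\int_{y_0}^{E+Cd}|s-m|(t+\ii\eta)\,dt\le\ell^{0.9}.
\]
Work on this event. In the range of integration, $|\Im m(t+\ii\eta)|=O(\eta\ell/d^2)$. Each $\mu_j>y_0$ contributes at least $\pi/4$ to the integral of $|\Im s|$, so there are $O(\ell^{0.9})$ such eigenvalues. Each of them contributes $O(\log\ell)$ to $\Re\int_{y_-}^ys(t+\ii\eta)\,dt$. Thus
\begin{equation}\label{eq:prod}
\sum_{\mu_j\le y_0}\log\frac{y-\mu_j}{y_--\mu_j}\ge\Re\int_{y_-}^ys(t+\ii\eta)\,dt-o(\ell)=\int_{y_-}^ym(t)\,dt-o(\ell).
\end{equation}

Let $\xi_j\in\mathbb R^k$ be the rows of $V$ in an eigenbasis of $W$, and let $K=\sum_{\mu_j\le y_0}\xi_j\xi_j^T/(y_--\mu_j)$. Compressing $H$ to the span of these eigenvectors shows that $h_k\le y_-$ forces $\lambda_{\min}(K)\le1/\lambda$. The matrix $\EE[K|W]$ is scalar. Also $\|K-\EE[K|W]\|\prec1/d$, since $\sum_{\mu_j\le y_0}(y_--\mu_j)^{-2}\le C|\Im s(y_-+\ii d)|/d\prec d^{-2}$. So, outside a negligible event, $h_k\le y_-$ implies $e^TKe\le1/\lambda+1/d$ for some $e$ in a fixed $\varphi^{-1}$-net of the unit sphere. The net has $e^{o(\ell)}$ points. For each of them, Chernoff's bound gives
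\[
\PP\Big(e^TKe\le\frac1\lambda+\frac1d\ \Big|\ W\Big)\le Ce^{(y-y_-)/(2\lambda)}\prod_{\mu_j\le y_0}\Big(\frac{y_--\mu_j}{y-\mu_j}\Big)^{1/2}.
\]
Now apply \eqref{eq:prod} and \eqref{eq:costs}.
\end{proof}

The last preparatory lemma plays the role of the martingale estimate for Wigner minors in \cite{BCEHK}. We need only a one-sided bound.

\begin{lemma}\label{lem:block}
Let $k\ge1$ and $\Sigma_k=\lambda I_k$, with $1\le\lambda\le1+\sqrt{p/n}+O(\delta_n^*)$. Keep $\lambda$ fixed and enlarge $(p,n)$ to $(\tilde p,\tilde n)$ in at most $N^{2/3}/\varphi$ steps. Then $\tilde h_k-\tilde E\ge h_k-E-CN^{1/3}$ w.o.p.
\end{lemma}

\begin{proof}
Consider a step that adds a row $x$. Let $z_0=E+Nr^2$. By \eqref{eq:iso}, w.o.p.\ $h_1<z_0$ both before and after the step. In an eigenbasis write $H=\diag(H_1,H_2)$ and $x=(\xi,x_2)$, where $H_1$ contains the top $k$ eigenvalues. Put $R=(z_0-H_2)^{-1}$ and $b=x_2^TRx_2$.

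The eigenvalues $\mu_i$ of the noise matrix with all $p$ rows satisfy $h_{i+k}\le\mu_i\le h_i$. So \eqref{eq:ll2} gives $\tr R\ge m(E)-Cr$ and $\tr R^2\prec1/(Nr)$. Hence $b\ge b_0:=m(E)-2Cr$ w.o.p. Put $\Delta_0=1/(1-b_0)$. This is the increment of $E$, up to $O(r)$.

For $e\in\mathbb R^k$ consider the vector $(e,\ \Delta_0(b_0/b)(\xi^Te)Rx_2)$. For any $t\le z_0$, the quadratic form of $H+xx^T-t$ at this vector is at least
\[
e^T(H_1-t)e+(\xi^Te)^2\{(1+\Delta_0b_0)^2-\Delta_0^2b_0\}=e^T(H_1+\Delta_0\xi\xi^T-t)e .
\]
By the min-max principle, the new top $k$ eigenvalues dominate those of $H_1+\Delta_0\xi\xi^T$. For a column step, use $YY^T$. The new column has covariance between $I$ and $\lambda I$, so the lower bound on $b$ still holds, and $\xi$ has covariance between $I_k$ and $\lambda I_k$.

Start from the matrix $h_kI_k$, and at each step rotate $\xi$ so that the ordered eigenbasis of $H_1$ is aligned with that of the current matrix. By induction, the top $k$ eigenvalues dominate those of $h_kI_k+\sum_j\Delta_{0,j}\xi_j\xi_j^T$, where each $\xi_j$ is conditionally Gaussian with covariance between $I_k$ and $\lambda I_k$. The sum is at least $\{\tilde E-E-CrN^{2/3}/\varphi-O_\prec(N^{1/3}\varphi^{-1/2})\}I_k$.
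\end{proof}

\subsection{Strong consistency proofs}
\textbf{Proof of Theorem \ref{thm:main}(i).}
Let $N$ run through the powers of $2$. Divide $[N,2N]$ into $O(N^{1/3}\varphi)$ blocks of consecutive integers, on each of which $n+p_n$ varies by at most $N^{2/3}/\varphi$. By Lemmas \ref{lem:stat} and \ref{lem:mart}(ii), w.o.p.\ $T_n=k+T^0_{n'}+O(1/\ell)$ for all $n,n'$ in the same block. The thresholds defining $\hat k_n^\circ$ are nondecreasing in $j$, so only $j=k+1$ and $j=k$ need attention.

\textbf{Case I: overestimation.}
Since $h_{k+1}\le\mu_1$, overestimation at $n$ implies $\mu_1-E\ge v_n(T_n-k)^2d_n-O(\ell)$. Apply Lemma \ref{lem:block} to $W$, with $k=\lambda=1$. At the last index $n'$ of the block we get, outside a negligible event,
\[
\mu_1-E\ge\big(v_{n'}(T_{n'}^0)^2-C\ell^{-2/3}\big)d_{n'} .
\]
Split the range of $[T_{n'}^0]$ into intervals of length $1/\ell$ and use \eqref{eq:joint}. The displayed event has probability at most $\exp\{-L-L/\log\log n'+O(\ell^{0.9})\}$. The sum over blocks is at most $\exp\{-c_0\ell/\log\ell\}$, which is summable over dyadic $N$.

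\textbf{Case II: underestimation.}
Fix $w$ with $\kappa_*<w<\liminf w_n$, and let $n'$ be the first index of the block. Throughout the block, $\Sigma_k\ge\lambda I_k$ with $\lambda=1+\sqrt{c_{n'}}+w\delta_{n'}^*$. Replacing $\Sigma_k$ by $\lambda I_k$ can only lower $h_k$. By Lemma \ref{lem:block}, underestimation anywhere in the block implies, outside a negligible event, that in this weaker model at time $n'$,
\[
h_k-E\le(u_a^2+o(1))\,d_{n'},\qquad a=[1+T_{n'}^0].
\]
Split the range of $a$ into finitely many short intervals, and apply Lemma \ref{lem:lower} and \eqref{eq:tailT}. As $w>\kappa_*$, the minimum in \eqref{eq:kappa} exceeds $1$. So the probability is at most $e^{-(1+\varepsilon)L}$ for some fixed $\varepsilon>0$. The sum over blocks is again summable over dyadic $N$. The Borel--Cantelli lemma finishes the proof. \qed

\medskip\noindent
\textbf{Proof of Theorem \ref{thm:aic}(i).}
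Let $\psi^*=\psi_{c_n}(1+\sqrt{c_n}+\delta_n)$. Let $\phi(x)=x-\log x$ if $p<n$, and $\phi(x)=x/c_n-\log x$ otherwise. Almost surely $\tr S_n=p+O(\log n)$, $l_1=O(1)$ and $l_{j_0}\ge b_n-o(1)$. So $\bar l_j$ is within $O(\log n/n)$ of $1$ for AIC and of $c_n$ for quasi-AIC. Expanding the logarithm gives, for $1\le j\le j_0$,
\begin{equation}\label{eq:aic}
A_j-A_{j-1}=\phi(\psi^*)-\phi(l_j)+O(\log n/n).
\end{equation}
The derivative of $\phi$ is bounded away from $0$ on $[b_n-o(1),\infty)$. Hence $A_j-A_{j-1}$ has the sign of $n\psi^*-h_j$ whenever this difference exceeds $C\ell$ in absolute value. Moreover $n\psi^*=E+(u^2+o(1))d_n$. The preceding block argument now applies with a constant threshold. Case I uses \eqref{eq:joint} with $a=0$, and $u>1$. Case II uses Lemma \ref{lem:lower} with $B$ the whole space and a fixed $w<\liminf w_n$ such that $I(u,w)>1$. \qed

\subsection{Inconsistency proofs}
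We construct a law $\QQ_n$ of the spectrum that is intermediate between the two models. We then show that each model keeps visiting any set of spectra to which $\QQ_n$ gives substantial mass.

Fix $\beta\in[0,1/2)$ and put $a=1-2\beta$. Let $u\le w$ lie in a compact subset of $(0,\infty)$. They may depend on $n$, but we require that either $u=w$ or $w-u$ is bounded away from $0$. Put
\[
\lambda=1+\sqrt{c_n}+w\delta_n^*,\qquad\tau=1-1/\lambda,\qquad y=n\lambda+(p-1)/\tau,
\]
and define $\lambda_-,\tau_-,y_-$ in the same way from $u$. Let $x$ be the first row of $X$, let $W$ be formed from the other rows, and let $H=W+\lambda xx^T$. Then $m(y)=1/\lambda$ and $m(y_-)=1/\lambda_-$. With $A=(y-y_-)G(y_-)$, define
\[
\Omega^0=\frac{e^{\beta D(z_n)}}{\EE e^{\beta D(z_n)}},\qquad
\Upsilon=\mathbf 1\Big\{\mu_1\le\frac{E+y_-}2\Big\}\det(I+A)^{1/2}e^{-x^TAx/2},\qquad
d\QQ_n=\Omega^0\,\Upsilon\,d\PP .
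\]
By Lemmas \ref{lem:mart}(i) and \ref{lem:upper}, the total mass of $\QQ_n$ tends to $1$. For a set $B$ of spectra, $\QQ_n(B)$ refers to the spectrum of $H$. The symbols $O_\QQ$ and $o_\QQ$ denote orders in $\QQ_n$-probability, uniformly in the parameters.

We also need two functions of the observed spectrum. One is $\Omega=e^{\beta D_n}/(r^\beta\,\EE e^{\beta D(z_n)})$. The other is the likelihood ratio $Z$ of the spectrum under one spike $\lambda_-$ against pure noise. We write $\EE_0$ for expectation under pure noise.

\begin{lemma}\label{lem:Q}
With this notation:
\begin{itemize}
\item[(i)] $h_1=y_-+O_\QQ(d/\sqrt\ell)$;
\item[(ii)] $\log(\Omega^0\Upsilon)=L\{I(u,w)+\beta^2+o_\QQ(1)\}$;
\item[(iii)] $\log\Omega=L\{\beta^2+o_\QQ(1)\}$ and $\log(Z\Omega)\le L\{u^3+a^2/4+o_\QQ(1)\}$;
\item[(iv)] for every $\varepsilon>0$ there is a $K$ such that, for large $N$ and every set $B$ of spectra, $\QQ_n(B)\le\varepsilon+K\,\EE_0[Z\Omega;B]$.
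\end{itemize}
\end{lemma}

\begin{proof}
(i) Under $\QQ_n$, given $W$, the vector $x$ is centred Gaussian with covariance $(y_--W)G(y)$. Let $f(z)=x^TG(z)x$ and $q=f(y_-)-1/\lambda$. Let $\varpi=(\tau-\tau_-)/(y-y_-)$, read as $-m'(y)$ if $u=w$. Then $\varpi\asymp\ell/d^2$.

By Lemma \ref{lem:local} under the changed law, the conditional means of $f(y_-)$ and $-f'(y_-)$ are
\[
s(y)=1/\lambda+O_\QQ(1/d),\qquad\tr G(y_-)G(y)=\varpi+O_\QQ(1/d^2).
\]
Their conditional variances are $O_\QQ(\ell/d^2)$ and $O_\QQ(\ell/d^4)$. So $q=O_\QQ(\sqrt\ell/d)$ and $-f'(y_-)=\varpi(1+O_\QQ(\ell^{-1/2}))$. Also $f'(z)=f'(y_-)(1+O(|z-y_-|/d))$ for real $z$ with $|z-y_-|=o(d)$. Since $h_1$ is the root of $f=1/\lambda$ above $\mu_1$,
\begin{equation}\label{eq:root}
h_1-y_-=(q/\varpi)(1+O_\QQ(\ell^{-1/2})).
\end{equation}

(ii) We have $\log\det(I+A)=\int_{y_-}^ys=\int_{y_-}^ym+O_\QQ(1)$. By \eqref{eq:root}, $(y-y_-)q=(\tau-\tau_-)(h_1-y_-)+O_\QQ(1)$. Thus
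\begin{equation}\label{eq:ups}
\log\Upsilon=\frac12\int_{y_-}^y\Big(m-\frac1\lambda\Big)dz-\frac12(\tau-\tau_-)(h_1-y_-)+O_\QQ(1).
\end{equation}
By \eqref{eq:costs} and (i), this is $I(u,w)L+O_\QQ(\sqrt\ell)$. Lemma \ref{lem:mart}(i) at exponents near $\beta$ and Markov's inequality give
\begin{equation}\label{eq:DQ}
D(z_n)=-L\{1/2-2\beta+o_\QQ(1)\}.
\end{equation}
Hence $\log\Omega^0=L\{\beta^2+o_\QQ(1)\}$, and (ii) follows.

(iii) By (ii), events that hold w.o.p.\ under $\PP$ have $\QQ_n$-probability tending to one. So \eqref{eq:iso} gives $|1-\lambda f(z_n)|\asymp r$, and therefore
\begin{equation}\label{eq:omega}
\log\Omega=\log\Omega^0+O_\QQ(1).
\end{equation}
The likelihood ratio is $Z=\lambda_-^{-n/2}\int e^{\tau_-\bu^TYY^T\bu/2}\,d\bu$, with $\bu$ uniform on the unit sphere. Take $z=y_-+d\ell^{-1/4}$, which exceeds $h_1$ with probability tending to one. Writing a Gaussian integral in polar coordinates gives
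\[
Z=\lambda_-^{-n/2}e^{\tau_-z/2}(2/\tau_-)^{p/2}\,\Gamma(p/2)\det(z-YY^T)^{-1/2}\,\pi_Y(1),
\]
where $\pi_Y$ is the density of $\sum_{i\le p}\alpha_i\xi_i^2$, with $\alpha_i=1/(\tau_-(z-h_i))$ and i.i.d.\ standard normal $\xi_i$.

For $i\ge2$, interlacing gives $\alpha_i\le\alpha:=C/d$. It also gives $\sum_{i\ge2}\alpha_i^2\ge c_0\ell/d^2\ge4\alpha^2$ with probability tending to one, because $\tr G(z)^2\asymp\ell/d^2$. By concavity of the logarithm, the characteristic function of $\pi_Y$ at $t$ is then at most $(1+4t^2\alpha^2)^{-1}$ in modulus. So $\pi_Y(1)\le Cd$. Stirling's formula and \eqref{eq:J2} now give
\[
\log Z\le J(y_-)+\log(d/\sqrt p)-\tfrac12D^H(z)+o(\ell)=L(u^3-\tfrac12)-\tfrac12D^H(z)+o(\ell).
\]
Here replacing $y_-$ by $z$ in \eqref{eq:J2} costs $O(\ell^{3/4})$, since the partial derivative of its right side in $y$ is $\tau_--p/(p+\zeta)=O(\ell/d)$.

Finally, $D^H(z)=D(z)+\log(1-\lambda f(z))+O(1)$, and $1-\lambda f(z)\asymp\varpi(z-h_1)=e^{-L+o_\QQ(\ell)}$. Integrating \eqref{eq:ll2} gives $D(z)=D(z_n)+O_\QQ(\ell^{1/4})$. By \eqref{eq:DQ}, $\log Z\le L\{u^3+1/4-\beta+o_\QQ(1)\}$. Since $1/4-\beta+\beta^2=a^2/4$, (iii) follows.

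(iv) If $u=w$, this follows from \eqref{eq:omega}. Suppose $u<w$. Let $(e_1,\dots,e_p)$ be the first coordinates of the eigenvectors of $YY^T$, with the signs and the basis of the kernel chosen uniformly at random. Under pure noise this vector is uniform on the sphere and independent of the spectrum $h$. So under a spike $\lambda$, the pair formed by $h$ and $\xi=\sqrt\tau(e_2,\dots,e_p)$ has density
\[
C_p\,\lambda^{-n/2}\tau^{-(p-1)/2}e^{\tau h_1/2}\,e^{-\sum_{i\ge2}(h_1-h_i)\xi_i^2/2}\,(1-|\xi|^2/\tau)^{-1/2}\,\mathbf 1\{|\xi|^2<\tau\}
\]
with respect to the null law of $h$ times Lebesgue measure. Let $\Lambda(h,\xi)$ be the ratio of this density at $\lambda_-$ to the density at $\lambda$. On $\{|\xi|^2<\tau_-\}$,
\begin{equation}\label{eq:ratio}
\log\Lambda\ge\frac12\int_{\tau_-}^\tau\Big(\frac n{1-t}+\frac{p-1}t-h_1\Big)dt
=\frac12\int_{y_-}^y\Big(m-\frac1\lambda\Big)dz-\frac12(\tau-\tau_-)(h_1-y_-).
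\end{equation}
The equality is an integration by parts, because $m=1-t$ at $z=n/(1-t)+(p-1)/t$.

The top eigenvector of $H$ is proportional to $G(h_1)x$, which gives $e_1^2=1/(\lambda h_1|f'(h_1)|)$. Use the estimate of $f'$ from (i), together with $h_1\sim n\lambda^2$, $\tau\sim\sqrt{c_n}/\lambda$, $\tau-\tau_-\sim(w-u)\delta_n^*/\lambda^2$ and $y-y_-\sim(w^2-u^2)d_n$. We find
\[
\frac{\tau e_1^2}{\tau-\tau_-}=\frac{w+u}{w-u}+o_\QQ(1).
\]
So $|\xi|^2=\tau-\tau e_1^2<\tau_-$ with probability tending to one. Comparing \eqref{eq:ratio} with \eqref{eq:ups} and \eqref{eq:omega}, we get $\Omega^0\Upsilon\le K\Omega\Lambda$ outside a set of $\QQ_n$-measure at most $\varepsilon$. The expectation of $\Omega\Lambda\mathbf 1_B$ under the spike $\lambda$ equals that of $\Omega\mathbf 1_B$ under the spike $\lambda_-$, which is $\EE_0[Z\Omega;B]$.
\end{proof}

The next lemma combines the second moment of a spiked likelihood ratio, as in \cite{PWBM}, with the averaging over time that detects exceptional times in dynamical percolation \cite{HPS}. Fix $0<\theta<1/3$. For $N$ in some infinite set, let $\mathcal N\subset[N,2N]$ consist of $M\asymp N^\theta$ integers at least $N^{1-\theta}$ apart. Write $\operatorname{avg}$ for the average over $n\in\mathcal N$. The parameters of $\QQ_n$ are now denoted by $u_n,w_n$, and suprema are over all these $n$.

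\begin{lemma}\label{lem:hit}
Let $B_n$ be measurable sets of spectra.
\begin{itemize}
\item[(i)] Suppose $\sup I(u_n,w_n)+\beta^2<3\theta$. If, under one spike with gap $w_n\delta_n^*$, almost surely only finitely many $B_n$ occur, then $\operatorname{avg}\QQ_n(B_n)\to0$.
\item[(ii)] Suppose $\sup u_n^3+a^2/4<3\theta$. If, under pure noise, almost surely only finitely many $B_n$ occur, then $\operatorname{avg}\QQ_n(B_n)\to0$.
\item[(iii)] Suppose $3\theta>0.98$, and let $\PP_1$ be any model with one spike and $w_n\le0.9$ on $\mathcal N$. If, under pure noise, almost surely only finitely many $B_n$ occur, then $\operatorname{avg}\PP_1(B_n)\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
For $n<\tilde n$ in $\mathcal N$, put $t=(\tilde\nu-\nu)/N\ge c_0(\tilde n-n)/N$. Suppose that, in the model under which the $B_n$ occur finitely often, we have random variables with
\begin{equation}\label{eq:energy}
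0\le R_n\le M,\qquad\EE R_nR_{\tilde n}\le Ct^{-b}\quad\text{for a fixed }b<1 .
\end{equation}
Then $\bar R=\operatorname{avg}R_n\mathbf 1_{B_n}$ satisfies $\EE\bar R^2\le\EE\bar R+C$. By the Cauchy--Schwarz inequality, $(\EE\bar R)^2\le\PP(\bigcup_{n\ge N}B_n)(\EE\bar R+C)$. Therefore $\EE\bar R\to0$. It remains to construct suitable $R_n$.

(i) Take $R_n=\Omega^0\Upsilon\,\mathbf 1\{\Omega^0\Upsilon\le M\}$. By Lemma \ref{lem:Q}(ii), $\EE[R_n;B_n]=\QQ_n(B_n)-o(1)$. Let $K=A(I+A)^{-1}=(y-y_-)G(y)$. When the indicators in $\Upsilon$ and $\tilde\Upsilon$ equal one, Gaussian integration over the common first row gives
\[
\EE[\Upsilon\tilde\Upsilon\mid W,\tilde W]=\Big(\frac{\det(I+A)\det(I+\tilde A)}{\det(I+A+\tilde A)}\Big)^{1/2}=\det(I-K\tilde K)^{-1/2}.
\]
Moreover $0\le K\le Nr^2G(E+Nr^2)$. By Lemma \ref{lem:mart}(iii), $\tr K\tilde K\le CNr^4/t=o(1)$ w.o.p., and then the conditional expectation is at most $2$. On the exceptional event use $R_nR_{\tilde n}\le M^2$. Lemma \ref{lem:mart}(i) now gives \eqref{eq:energy} with $b=2\beta^2$.

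(ii) Under the spike $\lambda_-$, the singular values of $Y$ have the law of those of $X+\Theta$. Here $\Theta=\sigma\bu\bv^T$, the unit vectors $\bu,\bv$ are uniform, $\sigma^2=(\lambda_--1)\chi_n^2$, and all of these are independent. So $Z$ is the average over $\Theta$ of $\exp(\langle\Theta,X\rangle-\sigma^2/2)$. Let $Z^\circ$ be the part of this average with $|\chi_n^2-n|\le n^{0.6}$. Then $\EE_0(Z-Z^\circ)\le2e^{-c_0n^{0.2}}$. Take
\[
R_n=Z^\circ\Omega\,\mathbf 1\{Z\Omega\le M,\ \Omega\le N\}.
\]
By Lemma \ref{lem:Q}(iii) and (iv), $\QQ_n(B_n)\le2\varepsilon+K\EE_0[R_n;B_n]$ for large $N$. So it is enough to verify \eqref{eq:energy}. A Gaussian shift gives
\[
\EE_0R_nR_{\tilde n}\le\EE\big[e^{\langle\Theta,\tilde\Theta\rangle}\min(\Omega,N)\min(\tilde\Omega,N)\big].
\]
On the right, $\Theta$ and $\tilde\Theta$ are independent and restricted as above, and $\Omega,\tilde\Omega$ are evaluated at the two corners of $X+\Theta+\tilde\Theta$.

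Fix $\Theta,\tilde\Theta$, and put $\alpha=\langle\bu,\tilde\bu\rangle$, $\alpha'=\langle\bv,\tilde\bv\rangle$ and $\omega=|\alpha|+|\alpha'|$. Rotate the first $p$ rows and, separately, the remaining $\tilde p-p$ rows. This confines the perturbation to two rows of the first group and at most one of the second. The other rows form nested noise matrices $W,\tilde W$, independent of the perturbed rows.

For the smaller corner we can write $H=W+\sum_i\mathbf y_i\mathbf y_i^T$, where $\mathbf y_1$ is the row in direction $\bu$. For the larger corner do the same with $\tilde\bu$. In either case, w.o.p., $|\mathbf y_i|^2=O(N)$ and
\[
|\mathbf y_1|^2/n=\lambda_-+O(\omega+r),\qquad\langle\mathbf y_1,\mathbf y_i\rangle/n=O(\omega+r)\quad(i\ne1).
\]
By rotation invariance of $W$, polarisation and \eqref{eq:iso}, we have $\mathbf y_i^TG(z_n)\mathbf y_j=m(z_n)\langle\mathbf y_i,\mathbf y_j\rangle/n+o(r)$ w.o.p. As $1-\lambda_-m(z_n)=O(r)$, the first row of the matrix $(\delta_{ij}-\mathbf y_i^TG(z_n)\mathbf y_j)$ is $O(\omega+r)$. Its other rows are bounded. Hence, w.o.p., in both corners
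\[
\Omega\le C(1+\omega/r)^\beta\,r^{\beta^2-\beta/2}e^{\beta D(z_n)} .
\]
Lemma \ref{lem:mart}(i) and $2\beta\le1$ now give
\[
\EE_0R_nR_{\tilde n}\le Ct^{-2\beta^2}\,\EE\Big[e^{\sigma\tilde\sigma\alpha\alpha'}\Big(1+\frac{\alpha^2+\alpha'^2}{r^2}\Big)\Big].
\]
The variables $\alpha,\alpha'$ are independent and symmetric. Their even moments are at most those of $N(0,1/\tilde p)$ and $N(0,1/\tilde n)$. Expanding the exponential, we may replace them by these Gaussian variables. Since $t\ge c_0N^{-\theta}$,
\[
\varrho:=\sigma^2\tilde\sigma^2/\tilde\nu^2\le(\nu/\tilde\nu)(1+O(r))\le1-c_0t .
\]
So the expectation is at most
\[
(1-\varrho)^{-1/2}\Big(1+\frac C{Nr^2(1-\varrho)}\Big)\le Ct^{-1/2}.
\]
This is \eqref{eq:energy} with $b=1/2+2\beta^2<1$.

(iii) Apply Lemma \ref{lem:Q}(iii) with $\beta=0$ and $u=w=0.9$, and note that $0.9^3+1/4<0.98$. It follows that every randomised spectral test has power at most $e^{0.98L}\times\text{size}+o(1)$ against the gap $0.9\delta_n^*$.

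The same bound holds for every weaker spike. Indeed, with $X'$ an independent noise matrix, the map $Y\mapsto\varrho Y+\sqrt{1-\varrho^2}X'$ preserves pure noise and multiplies $\lambda-1$ by $\varrho^2$. The law of the output spectrum depends only on the input spectrum.

Now let $Z$ be the likelihood ratio for $\PP_1$. The test $\{Z>M\}$ has size at most $1/M$, so $\PP_1(Z>M)\to0$. Take $R_n=Z^\circ\mathbf 1\{Z\le M\}$. Then $\EE_0[R_n;B_n]=\PP_1(B_n)-o(1)$. As in (ii), $\EE_0R_nR_{\tilde n}\le\EE e^{\langle\Theta,\tilde\Theta\rangle}\le Ct^{-1/2}$.
\end{proof}

\noindent
\textbf{Proof of Theorem \ref{thm:main}(ii).}
Permuting finitely many columns of the array leaves $S_n$ unchanged for all large $n$. By the Hewitt--Savage law, a spectral rule therefore errs infinitely often with probability $0$ or $1$. Suppose that some rule is strongly consistent under both models, and let $B_n=\{\hat k_n=1\}$. Then only finitely many $B_n$ occur under noise, and only finitely many $B_n^c$ under the spike.

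Choose $\kappa\in(1,\kappa_*)$ with $w_n\le\kappa$ for large $n$. By \eqref{eq:kappa} and continuity, there are $a\in(0,1]$ and $u\in(0.9,u_a)$ with
\[
u^3+a^2/4<1,\qquad I(u,\kappa)+(1-a)^2/4<1 .
\]
Put $\beta=(1-a)/2$. Choose $\theta<1/3$ such that $3\theta$ exceeds both left sides and $0.98$. Consider the grid of mesh $\lceil N^{1-\theta}\rceil$ in $[N,2N]$.

\textbf{Case I:} for infinitely many $N$, at least half of the grid has $w_n\le0.9$. On these points Lemma \ref{lem:hit}(iii) gives $\operatorname{avg}\PP_1(B_n)\to0$. But consistency requires $\PP_1(B_n)\to1$.

\textbf{Case II:} for infinitely many $N$, at least half of the grid has $w_n>0.9$. On these points put $u_n=\min(u,w_n-0.1)$. Then $I(u_n,w_n)\le\max\{I(u,\kappa),0.015\}$. So Lemma \ref{lem:hit}(i) applies to $B_n^c$, and Lemma \ref{lem:hit}(ii) applies to $B_n$. We get $\operatorname{avg}\{\QQ_n(B_n)+\QQ_n(B_n^c)\}\to0$. This is impossible, because the total mass of $\QQ_n$ tends to $1$. \qed

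\medskip\noindent
\textbf{Proof of Theorem \ref{thm:aic}(ii) and (iii).}
For (ii), choose $u<u'<u''<1$ and $a>0$ with $(u'')^3+a^2/4<1$. Construct $\QQ_n$ with both parameters equal to $u''$. By Lemma \ref{lem:Q}(i), the sets $B_n=\{h_1>E+(u')^2d_n\}$ satisfy $\QQ_n(B_n)\to1$. By Lemma \ref{lem:hit}(ii), with $\theta$ close to $1/3$, and the zero-one law, almost surely infinitely many $B_n$ occur under noise. At those times $A_1<A_0$ by \eqref{eq:aic}, once $n$ is large.

For (iii), choose $0<u''<u'<\min(u,w)$ with $I(u'',w)<1$. Construct $\QQ_n$ with $\beta=0$ and parameters $u'',w_n$. The sets $B_n=\{h_1<E+(u')^2d_n\}$ satisfy $\QQ_n(B_n)\to1$. By Lemma \ref{lem:hit}(i) and the zero-one law, almost surely infinitely many of them occur under the spike. At those times all the increments in \eqref{eq:aic} are positive for large $n$, so $\hat k^{**}=0$. \qed

\medskip\noindent
\textbf{Proof of Corollary \ref{cor:fixed}.}
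We have $w_n\to\infty$ if $\lambda_k>1+\sqrt c$, and $w_n\to0$ if $\lambda_k=1+\sqrt c$. So (i) and (iii) follow from Theorem \ref{thm:main}. Part (ii) follows from Lemma \ref{lem:stat} and \eqref{eq:tailT}. \qed

\end{document}
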